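# When Does Averaging over Subsamples Preserve the Coverage of Gaussian Process Prediction Intervals?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Design-based subsampling fits a Gaussian process (GP) to small subsamples and combines the predictive distributions, either into a mixture or into one normal law. We ask whether combining can cost coverage. For general calibrated forecasts, mixing can double an error rate. For GP prediction, the answer is governed by the one-sigma level, about 68.27%. With known parameters, the mixture is conservative at every level. With fixed but arbitrarily misspecified covariances, it covers at least as often as its components do on average, provided that this average and the nominal level both reach the one-sigma level. With a known correlation function and a separate variance estimate on each subsample, the mixture of Student predictive distributions is conservative at any given level above the one-sigma level, once the residual degrees of freedom exceed a bound depending only on that level. The threshold cannot be lowered in either statement. In the last setting, the normal construction with a Student quantile is conservative at all levels and subsample sizes. These results hold for any number of subsamples and any overlap between them. As a by-product, the average of one-sided p-values from jointly normal statistics is valid at all levels below 1/2, without the usual factor of two.

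*Key words and phrases:* Computer experiment; Gaussian isoperimetry; Kriging; Linear pool; Prediction interval; Sub-bagging.

## 1. Introduction

GP emulators supply both a prediction and a statement of its uncertainty, but their cost grows cubically with the number of runs. Block subsampling based on a Latin hypercube design (LHD) reduces this cost (Liu and Hung (2015), Zhao, Amemiya and Hung (2018)). He and Hung (2022) turned the subsample fits into predictive distributions in two ways. *Direct density prediction* averages the predictive densities. *Normal approximation* averages the predictive means and variances.

He and Hung showed that both constructions asymptotically have at least the plug-in predictive variance. In their borehole study, nominal 95% intervals covered 99.88% and 97.12% of the time, respectively. A variance comparison does not explain these figures, because the mixture is not normal and its shape depends on the prediction errors. This raises a question: **is the combined interval always at least as reliable as the subsample intervals from which it is built?**

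Two lines of work bear on this question. The first concerns mixtures of forecasts. A mixture of calibrated forecasts is overdispersed, in the sense that its probability integral transform has too small a variance (Hora (2004), Gneiting and Ranjan (2013)). This does not order tail probabilities. The transform is an average of p-values, and the general guarantee allows each tail error rate to double (Rüschendorf (1982), Meng (1994), Vovk and Wang (2020)). The factor of two is sharp even under exchangeability (Choi and Kim (2023)). Under Gaussian dependence, the Cauchy and harmonic combinations are valid asymptotically as the significance level tends to zero (Liu and Xie (2020), Chen et al. (2023)).

The second line concerns combining variance estimates, as in the Behrens–Fisher problem (Hsu (1938), Hájek (1962), Mickey and Brown (1966), Taraldsen (2026)). There the errors are independent of all the variance estimates. In subsampling, the error from one subsample can depend on the variance estimate from another, and the subsamples may overlap.

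We answer the question for fixed covariance parameters, and for a known correlation function with estimated mean and variance. With known parameters, Gaussian isoperimetry removes the factor of two. When the component scales are wrong or estimated, mixing can lower coverage, and we prove conditions above the one-sigma level under which it cannot. Thresholds in the level also occur for Gaussian quadratic forms (Székely and Bakirov (2003)). To our knowledge, the present comparisons are new. For correlation parameters estimated from the same data, we obtain only an approximate guarantee.

Section 2 defines the intervals, and Section 3 states the results. Section 4 shows that the threshold is sharp, and Section 5 concludes. All proofs are in the Appendix.

## 2. Prediction intervals from subsamples

### 2.1 Gaussian process model

Let $Y$ be a GP with mean $\boldsymbol h(\boldsymbol x)^T\boldsymbol\beta$ and covariance $\sigma^2\psi(\boldsymbol x,\boldsymbol x';\boldsymbol\theta)$. Here $\boldsymbol h$ consists of $p\ge0$ known functions. We observe $Y$ at $\boldsymbol x_1,\dots,\boldsymbol x_n$ and predict $Y_0=Y(\boldsymbol x_{n+1})$. The covariance matrix of these $n+1$ values is assumed nonsingular. Probabilities refer to the process, with the inputs held fixed. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\bar\Phi=1-\Phi$.

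### 2.2 LHD-based block subsampling

Cutting each of the $d$ input ranges into $m$ intervals gives $m^d$ blocks. An $m$-run LHD selects $m$ blocks, and the runs inside them form a subsample. Let $S_1,\dots,S_U$ be the subsamples, with positive weights $w_u$ summing to one. We may take all LHDs, which gives the ideal bootstrap, or condition on $U$ random draws. Our guarantees require only that the subsamples and weights be chosen without using the responses.

Suppose $S_u$ has $N_u>p$ runs and a regression matrix of rank $p$. It yields the universal kriging predictor $\mu_u$ and the generalized residual sum of squares $\mathrm{RSS}_u$, with $\nu_u=N_u-p$ degrees of freedom. When the correlation function is correct, write $\sigma^2v_u^2$ for the mean squared error of $\mu_u$. Put $\nu=\min_u\nu_u$.

### 2.3 Two constructions

Subsample $u$ issues the predictive distribution function $F\{(y-\mu_u)/\sigma_u\}$, where $F$ is $\Phi$ or a Student distribution function. Fix $t>0$, corresponding to the nominal level $2F(t)-1$. Let $C_u$ be the coverage of $\mu_u\pm t\sigma_u$, and let $\bar C=\sum_uw_uC_u$.

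**Definition 1** (Direct density interval). Let $G(y)=\sum_uw_uF\{(y-\mu_u)/\sigma_u\}$. The interval is $\{y:1-F(t)\le G(y)\le F(t)\}$, and its coverage is denoted by $C_D$.

**Definition 2** (Normal approximation interval). The interval is $\sum_uw_u\mu_u\pm t(\sum_uw_u\sigma_u^2)^{1/2}$, and its coverage is denoted by $C_N$.

We consider two settings.

**(F) Fixed covariances.** Here $F=\Phi$. Each $\mu_u$ uses a nonrandom working correlation function, and each $\sigma_u>0$ is nonrandom. These may be wrong and may vary with $u$. The mean model is correct, so the errors $Y_0-\mu_u$ are centered and jointly normal.

**(E) Estimated variances.** The correlation function is known, and $\sigma_u^2=\ell_u^2v_u^2\,\mathrm{RSS}_u/\nu_u$ for constants $\ell_u>0$.

Setting (E) has two main cases.

- The *plug-in version* is that of He and Hung with $\boldsymbol\theta$ known. It has $F=\Phi$ and $\ell_u^2=(\nu_u/N_u)(v_{u0}/v_u)^2$, where $\sigma^2v_{u0}^2$ is the kriging variance for known $\boldsymbol\beta$.
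- The *Student version* has $\ell_u=1$ and takes $F$ to be the $t_\nu$ distribution function. Each $C_u$ is then at least the nominal level, with equality if $\nu_u=\nu$.

In setting (E), the model can be written in terms of a vector $W\sim N(0,I_{n+1})$:

$$
Z_u:=\frac{Y_0-\mu_u}{\sigma v_u}=\langle W,e_u\rangle,\qquad \frac{\mathrm{RSS}_u}{\sigma^2}=|P_uW|^2,\qquad P_ue_u=0. \tag{2.1}
$$

Here $e_u$ is a unit vector and $P_u$ is an orthogonal projection of rank $\nu_u$. The last relation holds because the error of a best linear unbiased predictor is uncorrelated with every error contrast of its own data. No relation between different subsamples is assumed.

## 3. Theoretical properties and comparisons

The first result is the basic inequality for mixtures.

**Theorem 1.** *Let $Z_1,\dots,Z_U$ be jointly normal with standard normal margins. Let each $F_u$ be a distribution function whose density is positive, even, and nonincreasing on $[0,\infty)$. For $0<\alpha<1/2$, define $\tau>0$ by $\sum_uw_uF_u(\tau)=1-\alpha$. Then*

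$$
P\Big\{\sum_uw_uF_u(Z_u)\ge1-\alpha\Big\}\le\bar\Phi(\tau).
$$

*If the $F_u$ coincide, the bound improves to $\bar\Phi\{2\tau/(1+s)\}$, where $s^2=\operatorname{var}(\sum_uw_uZ_u)\le1$.*

Both bounds are attained when all the $Z_u$ are equal.

**Corollary 1.**

*(i) For $Z_u$ as in Theorem 1, the p-values $p_u=\bar\Phi(Z_u)$ satisfy $P(\sum_uw_up_u\le\alpha)\le\alpha$ for every $\alpha<1/2$.*

*(ii) In setting (F), suppose each $\sigma_u$ is the true standard deviation of $Y_0-\mu_u$, and put $Z_u=(Y_0-\mu_u)/\sigma_u$. Then*

$$
C_D\ge2\Phi\{2t/(1+s)\}-1\ge2\Phi(t)-1\qquad\text{for every }t>0.
$$

*(iii) Let $G_u$ be the component distribution functions in (ii). Let $\hat G_u$ be any continuous estimates of them, such as those based on subsample estimates of $(\boldsymbol\beta,\sigma^2,\boldsymbol\theta)$. Put $\delta=\sum_uw_uE\sup_y|\hat G_u(y)-G_u(y)|$. The equal-tailed $1-\alpha$ interval of $\sum_uw_u\hat G_u$ has coverage at least $1-\alpha-2\sqrt{2\delta}$.*

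Part (ii) also quantifies overcoverage. The number $s^2$ is the average correlation between subsample errors. If it is at most $1/2$, a nominal 95% interval covers at least 97.8% of the time.

Next we allow the components to be miscalibrated by arbitrary and unequal amounts. Put $c_*=2\Phi(1)-1\approx0.6827$.

**Theorem 2.** *In setting (F), if the nominal level and $\bar C$ are both at least $c_*$, then $C_D\ge\bar C$.*

The same threshold appears when each subsample estimates its own variance.

**Theorem 3.** *Let $1<t_1\le t_2$. There is an $\varepsilon>0$, depending only on $t_1$ and $t_2$, with the following property. In setting (E), suppose that $\nu\ge\varepsilon^{-2}$, that $|\ell_u-1|\le\varepsilon$ for all $u$, and that $F$ is $\Phi$ or a Student distribution function with at least $\varepsilon^{-2}$ degrees of freedom. Then*

$$
C_D\ge\bar C\qquad\text{for all }t\in[t_1,t_2].
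$$

*In particular, for each nominal level above $c_*$ there is a $\nu_0$, depending only on that level, such that the Student version is conservative whenever $\nu\ge\nu_0$.*

The inequality has no remainder term. The constant $\varepsilon$ does not depend on the design, the dimension, the correlation function, $U$, or the overlaps. For the plug-in version, the condition on $\ell_u$ asks that $p/N_u$ be small and that estimating $\boldsymbol\beta$ contribute little to the prediction variance.

The normal approximation needs neither a threshold nor large subsamples.

**Theorem 4.** *In setting (E), let $\ell=\min_u\ell_u$, and let $T_\nu$ have the $t_\nu$ distribution. For every $\nu\ge1$ and $t>0$,*

$$
C_N\ge P(|T_\nu|\le\ell t).
$$

*In particular, the Student version is conservative at every level.*

This extends the bound of Hsu, Hájek, and Mickey and Brown to a numerator that depends on the denominator. The final convexity step of the proof is the classical one.

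## 4. An example at the threshold

Take $d=m=2$, so that there are two LHD-based subsamples. They are disjoint, and each has weight $1/2$. Give each of them $\nu$ runs and let $p=0$. Choose a compactly supported correlation function and place the inputs so that all $n+1$ responses are independent. Then $\mu_1=\mu_2=0$ and $v_1=v_2=1$.

**Proposition 1.** *In this example, the following hold uniformly for $t$ in compact subsets of $(0,\infty)$.*

*(i) In setting (F) with $\sigma_{1}^2=\sigma^2(1+\eta)$ and $\sigma_2^2=\sigma^2(1-\eta)$, as $\eta\to0$,*

$$
C_D-\bar C=\tfrac12t\phi(t)(t^2-1)\eta^2+O(|\eta|^3).
$$

*(ii) In setting (E), for both the plug-in and the Student version, as $\nu\to\infty$,*

$$
C_D-\bar C=\frac{t\phi(t)(t^2-1)}{2\nu}+O(\nu^{-3/2}).
$$

Both differences are eventually negative when $t<1$. Hence $c_*$ cannot be lowered in Theorem 2 or Theorem 3.

At any level below $c_*$, the Student mixture in this example undercovers for all large $\nu$. Yet each component is exactly calibrated, and the normal approximation is conservative. The shortfall is small, but it shows that the mixture's larger variance does not ensure higher coverage.

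## 5. Conclusion

With known parameters, mixing subsample predictive distributions never costs coverage. With unequal scale errors it can, and Theorems 2 and 3 give conditions, sharp in the level, under which it does not. With a known correlation function, the Student version of the normal approximation is always conservative.

Several points remain open. We have not computed the constant in Theorem 3, and that theorem does not cover $t=1$ or small subsamples. When $\boldsymbol\theta$ is estimated from the same responses, only Corollary 1(iii) applies. Finally, the guarantees are pointwise in the new input and averaged over the process. They do not assert coverage for a particular deterministic simulator.

## Appendix

Write $\operatorname{av}a_u=\sum_uw_ua_u$. Changing the sign of all errors interchanges the two tails of the direct density interval, so it suffices to bound one tail.

### A. Proofs of Theorem 1 and Corollary 1

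For $F$ satisfying the assumptions of Theorem 1 and all real $a,b$,

$$
F(a)+F(b)\le2F\{(a+b)_+/2\}. \tag{A.1}
$$

If $a+b\le0$, the left side is at most 1. Otherwise, $F(a)+F(b)-1$ is the mass of $(-b,a]$. This is at most the mass of the centered interval of the same length.

Write $Z_u=\langle W,e_u\rangle$ with $W$ standard normal and $|e_u|=1$. Let

$$
B=\{x:\operatorname{av}F_u(\langle x,e_u\rangle)\ge1-\alpha\}.
$$

Take $x,x'\in B$ and put $y=(x+x')/2$. By (A.1),

$$
1-\alpha\le\operatorname{av}F_u(\langle y,e_u\rangle_+)\le\operatorname{av}F_u(|y|). \tag{A.2}
$$

Thus $|y|\ge\tau$, so $B$ and $-B$ are at distance at least $2\tau$.

Let $\gamma$ be the law of $W$. The Gaussian isoperimetric inequality (Borell (1975), Sudakov and Tsirelson (1978)) states that the open $r$-neighborhood of a Borel set $B$ has measure at least $\Phi\{\Phi^{-1}(\gamma(B))+r\}$. Since $\gamma(-B)=\gamma(B)$, we obtain

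$$
1-\gamma(B)\ge\Phi\{\Phi^{-1}(\gamma(B))+2\tau\},
$$

which gives $\gamma(B)\le\bar\Phi(\tau)$.

Suppose the $F_u$ coincide, and put $\bar e=\operatorname{av}e_u$, so that $|\bar e|=s$. Concavity on $[0,\infty)$ and the first inequality in (A.2) give

$$
\tau\le\operatorname{av}\langle y,e_u\rangle_+=\tfrac12\{\langle y,\bar e\rangle+\operatorname{av}|\langle y,e_u\rangle|\}\le\tfrac12(1+s)|y|.
$$

The distance is now at least $4\tau/(1+s)$, and the improved bound follows. ∎

Parts (i) and (ii) of Corollary 1 are the case $F_u=\Phi$. For (iii), fix $b>0$. Noncoverage requires either $G(Y_0)\notin[\alpha/2+b,1-\alpha/2-b]$ or $\operatorname{av}|\hat G_u(Y_0)-G_u(Y_0)|>b$. By (ii) and Markov's inequality, the total probability is at most $\alpha+2b+\delta/b$. Minimizing over $b$ completes the proof. ∎

### B. Proof of Theorem 2

For $a,r>0$, define

$$
D_a(r)=\frac{\Phi(ar)-\Phi(a)}{a\phi(a)}=\int_1^re^{-a^2(x^2-1)/2}\,dx.
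$$

We claim that, for $t,\tau\ge1$,

$$
D_\tau(r)+D_t(1/r)\le0\qquad(r>0). \tag{B.1}
$$

The derivative of the left side has the sign of

$$
2\log r-\tfrac12\tau^2(r^2-1)-\tfrac12t^2(1-r^{-2}).
$$

For $r>1$, this is at most $2\log r-\sinh(2\log r)<0$. For $r<1$, it is at least the same expression, which is then positive. The maximum is therefore at $r=1$, where the value is zero.

Let $c_u=\sigma_u/\operatorname{sd}(Y_0-\mu_u)$, so that $C_u=2\Phi(c_ut)-1$. Define $\tau$ by $\Phi(\tau)=\operatorname{av}\Phi(c_ut)$. The hypotheses say that $t\ge1$ and $\tau\ge1$.

Average (B.1) over $r=c_ut/\tau$. The first term averages to zero, so $\operatorname{av}\Phi(\tau/c_u)\le\Phi(t)$. Hence the solution $\tau'$ of $\operatorname{av}\Phi(\tau'/c_u)=\Phi(t)$ satisfies $\tau'\ge\tau$. Theorem 1 with $F_u(z)=\Phi(z/c_u)$ gives $C_D\ge2\Phi(\tau')-1\ge\bar C$. ∎

### C. Proof of Theorem 3

Constants depend only on $t_1$ and $t_2$. We write $X=O_*(b)$ if, for each fixed $j$, $\|X\|_{L^j}\le C_jb$ once $\varepsilon$ is small enough. Only finitely many $j$ are used. Such bounds multiply by Hölder's inequality and average by Minkowski's inequality. We also use the bound $\|X\|_{L^j}\le(j-1)\|X\|_{L^2}$, valid for $j\ge2$ and polynomials of degree at most two in normal variables (Janson (1997), Chapter 5).

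Put

$$
k_u=\ell_u^2/\nu_u,\qquad q_u=k_u|P_uW|^2,\qquad\Psi(y,q)=F(y/\sqrt q),\qquad\Lambda(q)=\bar\Phi(t\sqrt q).
$$

By (2.1), $Z_u$ and $q_u$ are independent, so $1-C_u=2E\Lambda(q_u)$. We must show that

$$
\pi:=P\{\operatorname{av}\Psi(Z_u,q_u)\ge F(t)\}\le\operatorname{av}E\Lambda(q_u). \tag{C.1}
$$

Let $f=F'$. For the admissible $F$, the functions $F,f,f'$ differ uniformly from $\Phi,\phi,\phi'$ by $O(\varepsilon)$. Also, $|y^iF^{(j)}(y)|\le C$ for $0\le i\le j\le3$. Consequently, all derivatives of $\Psi$ and $\Lambda$ of orders one to three are bounded by $C(1+q^{-3})$, uniformly in $y$.

Set $A=2(1-|\bar e|)$, where $\bar e=\operatorname{av}e_u$. A small constant $A_0\in(0,1)$ is chosen at the end.

**Step 1: the case $A\ge A_0$.** We have $|\Psi(Z_u,q_u)-\Phi(Z_u)|\le C(|\log q_u|+\varepsilon)$, and the right side has mean $O(\varepsilon)$. Markov's inequality and the second bound in Theorem 1 give

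$$
\pi\le P\{\operatorname{av}\Phi(Z_u)\ge\Phi(t)-2\sqrt\varepsilon\}+C\sqrt\varepsilon\le\bar\Phi\{t(1+A_0/4)\}+C\sqrt\varepsilon .
$$

The right side of (C.1) is $\bar\Phi(t)+O(\varepsilon)$. Thus (C.1) holds when $\varepsilon$ is small in terms of $A_0$.

From now on, assume $A<A_0$. The two sides of (C.1) may be arbitrarily close, so every error must be bounded relative to the disagreement between subsamples.

**Step 2: measuring the disagreement.** Let $a=\bar e/|\bar e|$, and write $W=za+\xi$ with $\xi\perp a$. Then $z\sim N(0,1)$ is independent of $\xi$. Define

$$
\rho_u=|e_u-a|,\qquad\zeta_u=\langle\xi,e_u\rangle,\qquad r_u=k_u|P_u\xi|^2,\qquad\chi_u=k_u\langle P_ua,\xi\rangle .
$$

Then $\operatorname{av}\rho_u^2=A$, $\operatorname{av}\zeta_u=0$, and

$$
Z_u=z+\zeta_u-\tfrac12\rho_u^2z,\qquad q_u=r_u+2z\chi_u+z^2k_u|P_ua|^2. \tag{C.2}
$$

Since $P_ue_u=0$, we have $|P_ua|\le\rho_u$. Hence

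$$
\zeta_u=O_*(\rho_u),\qquad\chi_u=O_*(\varepsilon^2\rho_u),\qquad k_u|P_ua|^2\le C\varepsilon^2\rho_u^2 .
$$

Next, define

$$
r=\operatorname{av}r_u,\quad\eta_u=r_u-r,\quad\kappa_u=\|\eta_u\|_{L^2},\quad H=\operatorname{av}\kappa_u^2,\quad b_u=\rho_u+\kappa_u,\quad\Delta^2=A+H .
$$

Because $r_u=1+O_*(\varepsilon)$, we have $r=1+O_*(\varepsilon)$ and $\kappa_u\le C\varepsilon$. Moreover, $\eta_u=O_*(\kappa_u)$, $\operatorname{av}\eta_u=0$, and $\operatorname{av}b_u^2\le2\Delta^2$.

The infimum of $q_u$ over $z$ equals $k_u$ times the squared distance from $P_uW$ to the span of $P_ua$. This squared distance is chi-squared with at least $\nu_u-1$ degrees of freedom. Therefore $1/\inf_zq_u$, $1/r_u$, and $1/r$ are all $O_*(1)$. This controls the derivatives in every Taylor expansion below.

**Step 3: conditioning on $\xi$.** Put $v=z/\sqrt r$ and

$$
R(v)=\operatorname{av}\Psi(Z_u,q_u)-F(v),\qquad R_0=R(t).
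$$

Note that $F(v)=\Psi(z,r)$. By (C.2), the differences $Z_u-z$ and $q_u-r$, and their $z$-derivatives, are bounded by $(1+z^2)O_*(b_u)$. The mean value theorem gives a function $L$ of $\xi$ such that

$$
|R(v)|+|R'(v)|\le L(1+v^2)\quad\text{for all }v,\qquad L=O_*(\Delta).
$$

Let $\omega=\sqrt r\,\phi(t\sqrt r)/f(t)$, which is bounded. We claim that

$$
P\{F(v)+R(v)\ge F(t)\mid\xi\}\le\Lambda(r)+\omega R_0+C(1+r+r^{-3})(L|R_0|+L^3). \tag{C.3}
$$

On $[t-1,t+1]$, the density $f$ is bounded below by a constant $c_0>0$. Suppose first that $L\le L_0$, a sufficiently small constant. Then $F+R$ has derivative at least $c_0/2$ on this interval. It equals $F(t)$ at a unique point $v_*$ of the interval, and $|v_*-t|\le C|R_0|\le CL$. The mean value theorem then gives

$$
v_*=t-R_0/f(t)+O(L|R_0|).
$$

The event in (C.3) requires either $v\ge v_*$ or $v<t-1$. The first alternative has conditional probability

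$$
\bar\Phi(v_*\sqrt r)=\Lambda(r)+\omega R_0+O\{(1+r)L|R_0|\}.
$$

In the second alternative, the event forces $L(1+v^2)\ge c_0$. By Markov's inequality, this has conditional probability at most $CL^3(1+r^{-3})$.

If $L>L_0$, then $1+\omega|R_0|\le CL^3$, and (C.3) is immediate. This proves the claim.

**Step 4: expanding $R_0$.** Set $z=t\sqrt r$, and let $\Psi_q,\Psi_{yq},\Psi_{qq}$ denote derivatives at $(z,r)$. Taylor's theorem and (C.2) give

$$
\begin{aligned}
\Psi(Z_u,q_u)-\Psi(Z_u,r_u)&=2z\chi_u\Psi_q+O_*(\varepsilon^2b_u^2),\\
\Psi(Z_u,r_u)-\Psi(Z_u,r)-\Psi(z,r_u)+\Psi(z,r)&=\zeta_u\eta_u\Psi_{yq}+O_*(\rho_u\kappa_ub_u),\\
\Psi(z,r_u)-\Psi(z,r)&=\eta_u\Psi_q+\tfrac12\eta_u^2\Psi_{qq}+O_*(\kappa_u^3).
\end{aligned}
$$

Each remainder is $O_*(\varepsilon b_u^2)$, because $\kappa_u\le C\varepsilon$. Direct differentiation gives $\Psi_{qq}=\{3tf(t)+t^2f'(t)\}/(4r^2)$. Add the three lines and average over $u$. With $a_u=1-\rho_u^2/2$, we obtain $R_0=I+J+K+O_*(\varepsilon\Delta^2)$, where

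$$
\begin{aligned}
I&=\operatorname{av}\{F(ta_u+\zeta_u/\sqrt r)-F(t)\},\\
J&=\frac{3tf(t)+t^2f'(t)}{8r^2}\operatorname{av}\eta_u^2,\\
K&=\operatorname{av}(2z\chi_u\Psi_q+\zeta_u\eta_u\Psi_{yq}).
\end{aligned}
$$

Since $\operatorname{av}\zeta_u=0$, we have $I=O_*(A)$. Also, $J=O_*(H)$ and $K=O_*(\varepsilon^2\Delta+\Delta^2)$. Thus $R_0=O_*(\Delta^2+\varepsilon^2\Delta)$. Taking expectations in (C.3) yields

$$
\pi\le E\Lambda(r)+E\{\omega(I+J+K)\}+C(\varepsilon+\Delta)\Delta^2. \tag{C.4}
$$

Under $\xi\mapsto-\xi$, the variables $r,\omega,\eta_u$ are unchanged, while $\zeta_u$ and $\chi_u$ change sign. Therefore $E(\omega K)=0$.

The same symmetry and (A.1) give

$$
E(\omega I)\le(E\omega)\operatorname{av}[F\{t(a_u)_+\}-F(t)].
$$

Concavity gives $F(t)-F\{t(a_u)_+\}\ge tf(t)\{1-(a_u)_+\}\ge tf(t)\rho_u^2/4$. Since $\omega f(t)=\phi(t)+O_*(\varepsilon)$ and $f'(t)/f(t)=-t+O(\varepsilon)$, it follows that

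$$
E(\omega I)\le-\tfrac14t\phi(t)A+C\varepsilon A,\qquad E(\omega J)=\tfrac18t\phi(t)(3-t^2)H+O(\varepsilon H). \tag{C.5}
$$

**Step 5: comparison with the components.** Now let $z$ again be standard normal and independent of $\xi$. The term $2z\chi_u\Lambda'(r_u)$ has mean zero, so (C.2) gives

$$
E\Lambda(q_u)=E\Lambda(r_u)+O(\varepsilon^2\rho_u^2).
$$

Expand $\Lambda(r_u)$ about $r$. Using $\operatorname{av}\eta_u=0$ and $\Lambda''(1)=t\phi(t)(1+t^2)/4$, we get

$$
\operatorname{av}E\Lambda(q_u)=E\Lambda(r)+\tfrac18t\phi(t)(1+t^2)H+O(\varepsilon\Delta^2). \tag{C.6}
$$

Combining (C.4)–(C.6),

$$
\pi-\operatorname{av}E\Lambda(q_u)\le-\tfrac14t\phi(t)\{A+(t^2-1)H\}+C(\varepsilon+\Delta)(A+H).
$$

Here $C$ does not depend on $A_0$, and $\Delta^2\le A_0+C\varepsilon^2$. Since $t\ge t_1>1$, the right side is nonpositive when $A_0$ and $\varepsilon$ are small. Fix such an $A_0$, and then reduce $\varepsilon$ as Step 1 requires. This proves (C.1).

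Finally, at a fixed nominal level above $c_*$, the Student quantiles lie in a compact subset of $(1,\infty)$. This gives the last assertion. ∎

### D. Proof of Theorem 4

Put $V=\operatorname{av}v_u^2$ and $k=\ell^2t^2/\nu$, and define

$$
e=V^{-1/2}\operatorname{av}(v_ue_u),\qquad Q=V^{-1}\operatorname{av}\{v_u^2(\nu/\nu_u)P_u\}.
$$

Then $0\preceq Q\preceq I$ and $\operatorname{tr}Q=\nu$. Noncoverage implies $W^T(kQ-ee^T)W<0$, which is impossible if $e=0$.

Otherwise, let $a=e/|e|$. The Cauchy–Schwarz inequality gives

$$
|e|^2\le V^{-1}\operatorname{av}(v_u^2\langle e_u,a\rangle^2)\le1.
$$

Since $P_ue_u=0$, we have $|P_ua|^2\le1-\langle e_u,a\rangle^2$, and hence $a^TQa\le1-|e|^2$. The eigenvalues $\beta_1\ge\dots\ge\beta_n$ of the compression of $Q$ to $a^\perp$ therefore satisfy

$$
0\le\beta_i\le1,\qquad\sum_i\beta_i\ge\nu-1+|e|^2 .
$$

By Cauchy interlacing, the $i$th largest eigenvalue of $kQ-ee^T$ is at least $k\beta_i$ for $i\le n$. The smallest is at least $-|e|^2$. Thus, for independent standard normal variables $g_0,\dots,g_n$,

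$$
1-C_N\le P\Big(g_0^2>k\sum_{i=1}^ny_ig_i^2\Big),\qquad y_i=\min(1,\beta_i/|e|^2).
$$

We claim that $\sum_iy_i\ge\nu$. Let $j$ be the number of $y_i$ equal to one. If $j<\nu$, the remaining $\beta_i$ sum to at least $\nu-j-1+|e|^2\ge(\nu-j)|e|^2$, which proves the claim.

Decrease the $y_i$ until they sum to $\nu$. This can only increase the probability. The resulting vector is a convex combination of zero–one vectors with exactly $\nu$ ones. Since $x\mapsto2\bar\Phi(\sqrt{kx})$ is convex, Jensen's inequality gives

$$
1-C_N\le P\Big(g_0^2>k\sum_{i=1}^\nu g_i^2\Big)=P(|T_\nu|>\ell t).\qquad∎
$$

### E. Proof of Proposition 1

We use $\Psi$ and $\Lambda$ from Appendix C. Both subsamples have the standardized error $Y_0/\sigma$, which is independent of $q_u=\sigma_u^2/\sigma^2$. Let $\tau$ solve $\Psi(\tau,q_1)+\Psi(\tau,q_2)=2F(t)$. Then $C_D-\bar C=EM(q_1,q_2)$, where

$$
M(q_1,q_2)=\Lambda(q_1)+\Lambda(q_2)-2\bar\Phi(\tau).
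$$

Write $q_1=r+\eta$ and $q_2=r-\eta$. Near $(1,1)$, the formula for $\Psi_{qq}$ gives

$$
\frac{\tau}{\sqrt r}=t-\frac{3t+t^2f'(t)/f(t)}{8r^2}\,\eta^2+O(|\eta|^3).
$$

Also, $\Lambda(q_1)+\Lambda(q_2)=2\Lambda(r)+\Lambda''(r)\eta^2+O(|\eta|^3)$. For $F=\Phi$, these combine to give

$$
M=\tfrac12t\phi(t)(t^2-1)\eta^2+O(|q_1-1|^3+|q_2-1|^3).
$$

Because $M$ is bounded, this holds for all $q_1,q_2>0$. For the $t_\nu$ distribution function, there is an additional error $O(\eta^2/\nu)$.

Part (i) is the case $r=1$. In part (ii), $\nu q_1$ and $\nu q_2$ are independent chi-squared variables with $\nu$ degrees of freedom. Hence $E\eta^2=1/\nu$ and $E|q_u-1|^3=O(\nu^{-3/2})$. ∎

## References

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, **30**, 207–216.

Chen, Y., Liu, P., Tan, K. S. and Wang, R. (2023). Trade-off between validity and efficiency of merging p-values under arbitrary dependence. *Statistica Sinica*, **33**, 851–872.

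Choi, W. and Kim, I. (2023). Averaging p-values under exchangeability. *Statistics & Probability Letters*, **194**, 109748.

Gneiting, T. and Ranjan, R. (2013). Combining predictive distributions. *Electronic Journal of Statistics*, **7**, 1747–1782.

Hájek, J. (1962). Inequalities for the generalized Student's distribution and their applications. *Selected Translations in Mathematical Statistics and Probability*, **2**, 63–74.

He, L. and Hung, Y. (2022). Gaussian process prediction using design-based subsampling. *Statistica Sinica*, doi:10.5705/ss.202019.0376.

Hora, S. C. (2004). Probability judgments for continuous quantities: Linear combinations and calibration. *Management Science*, **50**, 597–604.

Hsu, P. L. (1938). Contribution to the theory of "Student's" t-test as applied to the problem of two samples. *Statistical Research Memoirs*, **2**, 1–24.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge.

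Liu, Y. and Hung, Y. (2015). Latin hypercube design-based block bootstrap for computer experiment modeling. Technical report, Rutgers University.

Liu, Y. and Xie, J. (2020). Cauchy combination test: A powerful test with analytic p-value calculation under arbitrary dependency structures. *Journal of the American Statistical Association*, **115**, 393–402.

Meng, X.-L. (1994). Posterior predictive p-values. *The Annals of Statistics*, **22**, 1142–1160.

Mickey, M. R. and Brown, M. B. (1966). Bounds on the distribution functions of the Behrens–Fisher statistic. *The Annals of Mathematical Statistics*, **37**, 639–642.

Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability*, **14**, 623–632.

Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, **9**, 9–18.

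Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields*, **126**, 184–202.

Taraldsen, G. (2026). Validity of the Behrens–Fisher solution. arXiv:2611.06987.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika*, **107**, 791–808.

Zhao, Y., Amemiya, Y. and Hung, Y. (2018). Efficient Gaussian process modeling using experimental design-based subagging. *Statistica Sinica*, **28**, 1459–1479.
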